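# Best and Worst Line-of-Sight Matrices for MIMO-MRC in Semi-Correlated Rician Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact outage results for multiple-input multiple-output maximum-ratio-combining (MIMO-MRC) in correlated Rician fading commonly assume a rank-1 channel mean. This paper shows that such a mean is extremal when the correlation is at one end of the link. We consider an $n\times m$ complex Gaussian matrix whose rows are independent and share a positive definite covariance, and we fix the power that the mean places on each eigenvector of that covariance. At every positive threshold, the cumulative distribution function (c.d.f.) of the maximum eigenvalue of the associated Wishart matrix is then smallest exactly when the mean has rank at most 1. If $n\ge m$, it is largest exactly when the mean maps the eigenvectors to mutually orthogonal vectors. Thus every line-of-sight (LoS) matrix of rank 2 or more is strictly outperformed by one explicit rank-1 matrix of equal power, at all signal-to-noise ratios (SNRs) and all Rician factors $0<K<\infty$. A $2\times2$ example shows that the rank-1 comparison can fail when both ends are correlated.

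## I. Introduction

A MIMO-MRC link transmits on the strongest eigenmode of the channel, so its outage probability is the c.d.f. of the maximum eigenvalue of a Wishart matrix. In Rician fading this matrix is non-central. The rank of its LoS component depends on the propagation geometry and the antenna spacing, and is therefore partly a design choice.

For uncorrelated Rician channels, the c.d.f. has a determinantal form for a mean of any rank [2], [3], and its leading term at low outage does not depend on the rank [3]. Correlation makes the problem much harder. Dharmawansa and McKay [4] treated particular dimensions with a rank-1 mean. Dharmawansa, Kahatapitiya, Atapattu and Tellambura [1] obtained an explicit series for the $2\times2$ channel with a rank-1 mean. Their series involves the power of the mean along each eigenvector of the correlation matrix. They also found that, for large $K$, the preferred eigenvector changes with the SNR.

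This suggests a question about the rank assumption itself. **Once the power on each eigenvector is fixed, how does the rank-1 channel of [1] compare with channels of higher rank, and does the answer again change with the SNR?**

The closest comparison theorems do not decide this. For uncorrelated real Gaussian matrices, there are results on monotonicity in the singular values of the mean [5], [7] and on Schur-convexity in those singular values [6]. Hösli, Kim and Lapidoth [8] showed that mutual information increases stochastically with the Gram matrix of the mean, in the positive semidefinite order. In each nontrivial comparison of these kinds, the dominating mean has more power. Here the powers are equal.

We show that the answer does not depend on the SNR. For any numbers of antennas and any positive definite correlation at one end, rank 1 is best. Orthogonal columns, in the eigenbasis of the correlation, are worst whenever the dimensions allow them. The rank-1 bound is the main contribution. It follows from an inequality for polynomials of a Gaussian matrix, which we prove by a minimum principle in the eigenvalues of the correlation matrix. In particular, the series of [1] is a sharp lower bound on the outage probability of every $2\times2$ Rician channel with transmit correlation, whatever the rank of its mean.

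We write $(\cdot)^\dagger$ for the conjugate transpose, $\bar z$ for the complex conjugate, $\operatorname{etr}(\cdot)$ for $\exp(\operatorname{tr}(\cdot))$, and $e_i$ for the $i$th coordinate vector. The relations $A\succ B$ and $A\succeq B$ mean that $A-B$ is positive definite and positive semidefinite, respectively. The norm of a matrix is the spectral norm. A *standard Gaussian* matrix has independent $\mathcal{CN}(0,1)$ entries. For $k\in\mathbb Z_{\ge0}^m$, we put $|k|=\sum_ik_i$.

## II. Bounds on the CDF of the Maximum Eigenvalue

We first put the problem in a normalized form. We then state two tools and deduce the bounds from them.

**Definition 1.** Let $n,m\ge1$ and $X=\Upsilon+G\Psi^{1/2}$, where $G$ is an $n\times m$ standard Gaussian matrix, $\Upsilon\in\mathbb C^{n\times m}$ and $\Psi\succ0$. The matrix $W=X^\dagger X$ is a *semi-correlated non-central Wishart matrix*. Its law depends on $\Upsilon$ only through $\Omega=\Upsilon^\dagger\Upsilon$, and we write
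$$F(x;\Omega)=\Pr(\lambda_{\max}(W)\le x).$$

We work in a fixed orthonormal eigenbasis of $\Psi$. Then $\Psi$ is diagonal, and $p_i=\Omega_{ii}$ is the power of the mean on the $i$th eigenvector. For $x>0$, set
$$Z=X\Psi^{-1/2},\qquad M=\Upsilon\Psi^{-1/2},\qquad B=M^\dagger M,\qquad A=x\Psi^{-1}.$$
As in [1], [4], we express the event as a matrix inequality:
$$F(x;\Omega)=P(A,B):=\Pr(Z^\dagger Z\prec A).\tag{1}$$
Fixing the $p_i$ is the same as fixing $b_i=B_{ii}$. Since $A$ is diagonal,
$$P(A,UBU^\dagger)=P(A,B)\quad\text{for every diagonal unitary }U.\tag{2}$$
Let $B_\parallel$ be the matrix with entries $\sqrt{b_ib_j}$. By (2), all $B\succeq0$ of rank at most 1 with diagonal $(b_i)$ give the same value $P(A,B_\parallel)$.

### A. Dependence on the Non-Centrality Matrix

Let ${}_0\tilde F_1$ and $\tilde\Gamma_m$ be the complex matrix-argument Bessel function and multivariate gamma function [11].

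**Proposition 1.** For $A\succ0$ and $B=M^\dagger M$ with $M\in\mathbb C^{n\times m}$,
$$P(A,B)=\frac{\det^n(A)\operatorname{etr}(-A)}{\tilde\Gamma_m(n+m)}\int_{Y\succ B}\operatorname{etr}(-Y)\,{}_0\tilde F_1(n+m;AY)\,dY.\tag{3}$$
For fixed $A$, the right side is strictly log-concave in $B$ on the whole cone $B\succeq0$.

*Proof.* See Appendix A. ∎

For $m=1$, log-concavity is a known property of the non-central chi-square distribution [9], [10].

Log-concavity alone does not give the rank-1 bound. It places the minimum at an extreme point of the set of matrices $B\succeq0$ with the given diagonal. For $m\ge4$ and positive $b_i$, that set has extreme points of rank greater than 1 [12].

### B. An Inequality for Gaussian Polynomials

Let $\nu$ be the standard Gaussian measure on $\mathbb C^{n\times m}$. For holomorphic functions of the entries $z_{ri}$ of $Z$, define
$$\langle f,g\rangle=\int\bar fg\,d\nu,\qquad Q_A(f,g)=\int_{Z^\dagger Z\prec A}\bar fg\,d\nu,\qquad Q_A[f]=Q_A(f,f).$$
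The first form is the Bargmann inner product [13], and $\|f\|$ denotes its norm.

Let $\mathcal P_k$ be the space of holomorphic polynomials that are homogeneous of degree $k_i$ in the $i$th column $z_i$, for every $i$. It contains the unit vector
$$f_k=\prod_{i=1}^m\frac{z_{1i}^{k_i}}{\sqrt{k_i!}},$$
which involves only the first row. Put $\alpha_k=Q_A[f_k]$.

**Theorem 1.** For all $n,m\ge1$, every diagonal $A\succ0$, every $k$ and every $f\in\mathcal P_k$,
$$Q_A[f]\ge\alpha_k\|f\|^2.$$

*Proof.* See Appendix B. ∎

In the limit $A\to0$ the Gaussian weight disappears, and the inequality follows from the Faraut–Korányi formula for norms on the matrix ball [14]. Theorem 1 retains the weight, with a different variance in each column.

To apply it, note that $Z$ has density $\operatorname{etr}(-B)\,|\operatorname{etr}(M^\dagger Z)|^2$ with respect to $\nu$. If $M_i$ are the columns of $M$, then in $L^2(\nu)$
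$$\operatorname{etr}(M^\dagger Z)=\sum_kg_k,\qquad g_k=\prod_i\frac{(M_i^\dagger z_i)^{k_i}}{k_i!}\in\mathcal P_k,\qquad\|g_k\|^2=\prod_i\frac{b_i^{k_i}}{k_i!}.$$
The region $Z^\dagger Z\prec A$ is invariant under phase changes of the columns, so distinct $g_k$ are orthogonal for $Q_A$. If the only nonzero row of $M$ is a first row $(\sqrt{b_i})$, then $g_k$ is a multiple of $f_k$. Hence
$$P(A,B)-P(A,B_\parallel)=\operatorname{etr}(-B)\sum_k\big(Q_A[g_k]-\alpha_k\|g_k\|^2\big).\tag{4}$$

### C. The Extremal Means

**Theorem 2.** Let $W$ be as in Definition 1, written in an eigenbasis of $\Psi$. Let $p_i=\Omega_{ii}$, let $\Omega_\parallel$ have entries $\sqrt{p_ip_j}$, and let $x>0$.

(a) For all $n$ and $m$,
$$F(x;\Omega)\ge F(x;\Omega_\parallel),$$
with equality if and only if $\operatorname{rank}\Upsilon\le1$.

(b) If at most $n$ of the $p_i$ are nonzero, in particular if $n\ge m$, then
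$$F(x;\Omega)\le F(x;\operatorname{diag}\{p_1,\dots,p_m\}),$$
with equality if and only if the columns of $\Upsilon$ are mutually orthogonal.

*Proof.* (a) By Theorem 1, every term of (4) is nonnegative. If the rank is at most 1, equality holds by (2).

Otherwise two columns $M_i,M_j$ are linearly independent. Set all other columns to zero and call the resulting Gram matrix $B'$. The sum in (4) for $B'$ consists of exactly those terms of the sum for $B$ in which $k$ is supported on $\{i,j\}$. Since $|B_{ij}|<\sqrt{b_ib_j}$, the number $B_{ij}$ is the midpoint of two distinct numbers of modulus $\sqrt{b_ib_j}$. So $B'$ is the midpoint of two distinct positive semidefinite rank-1 matrices with the same diagonal. Proposition 1 and (2) give $P(A,B')>P(A,B'_\parallel)$. Some term of (4) is therefore positive.

(b) The matrix $\operatorname{diag}\{b_i\}$ is the average of $UBU$ over all diagonal matrices $U$ with entries $\pm1$. These matrices all give the same value of $P$, and they all coincide only when $B$ is diagonal. The claim follows from strict log-concavity. ∎

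The law of $\operatorname{tr}W$ depends on the mean only through the $p_i$. One might therefore expect (a) to come from a coupling that keeps the trace fixed and increases $\lambda_{\max}$. Such a coupling need not exist.

To see this, take $n=2$, $m=3$, $\Psi=\operatorname{diag}\{1,\epsilon,\epsilon\}$, and the means $[0,e_1,e_2]$ and $[0,e_1,e_1]$. As $\epsilon\to0$, the matrices $XX^\dagger$ tend to $I+gg^\dagger$ and $2e_1e_1^\dagger+gg^\dagger$, where $g$ is standard Gaussian. Consider the event that the trace is at least $7/2$ and the two eigenvalues differ by at most 1. It is impossible in the first limit, where the difference equals the trace minus 2. In the second limit it holds with strict inequalities for $g$ near $\sqrt2e_2$. For small $\epsilon$ it is thus more likely under the rank-1 mean, whereas the coupling would make it no more likely.

## III. Performance of $n\times m$ MIMO Beamforming

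We now apply Theorem 2 to the model of [1], with $m$ transmit antennas, $n$ receive antennas and a mean of any rank:
$$H=\sqrt{\frac K{K+1}}\,\bar H+\sqrt{\frac1{K+1}}\,H_{sc}T^{1/2}.\tag{5}$$
Here $0<K<\infty$, $H_{sc}$ is standard Gaussian, $T\succ0$ is the transmit correlation, and the LoS matrix $\bar H$ satisfies $\operatorname{tr}(\bar H^\dagger\bar H)=nm$. With perfect channel knowledge at both ends and transmit SNR $\bar\gamma$, the output SNR is $\gamma=\bar\gamma\lambda_{\max}(H^\dagger H)$.

### A. Outage Probability

Let $P_{\rm out}(\bar H)=\Pr(\gamma<\gamma_{\rm th})$, and let $u_1,\dots,u_m$ be orthonormal eigenvectors of $T$. Define
$$\bar H_\parallel=e_1\sum_i\|\bar Hu_i\|\,u_i^\dagger\qquad\text{and, if }n\ge m,\qquad\bar H_\perp=\sum_i\|\bar Hu_i\|\,e_iu_i^\dagger.$$
Both have the same power as $\bar H$, and neither depends on $K$, $\bar\gamma$ or $\gamma_{\rm th}$.

**Corollary 1.** In the model (5), the following hold for every $\gamma_{\rm th}/\bar\gamma>0$.

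1. $P_{\rm out}(\bar H_\parallel)\le P_{\rm out}(\bar H)$, strictly if $\operatorname{rank}\bar H\ge2$. If $n\ge m$, then also $P_{\rm out}(\bar H)\le P_{\rm out}(\bar H_\perp)$.
2. Under the total power constraint alone, every minimizer of $P_{\rm out}$ has rank 1.
3. Under the same constraint and for $n\ge m$, all maximizers have the same Gram matrix $\bar H^\dagger\bar H$, and it commutes with $T$.

*Proof.* Statement 1 is Theorem 2 with $\Psi=T/(K+1)$, and it implies statement 2. For $n\ge m$ the admissible Gram matrices form a compact convex set, so Proposition 1 gives a unique maximizer. By Theorem 2(b), it is diagonal in the basis $(u_i)$. ∎

Statement 1 is a stochastic ordering of $\gamma$. It therefore also orders the ergodic beamforming rate $\mathbb E\log(1+\gamma)$, and the average of any error probability that decreases with $\gamma$. For $n=m=2$, the lower bound $P_{\rm out}(\bar H_\parallel)$ is given by [1, Theorem 1].

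### B. The Effect of Receive Correlation

If only the receiver is correlated, the same results apply to $H^\dagger$. They do not extend to correlation at both ends.

**Proposition 2.** Let $X=\Upsilon+R^{1/2}G\Psi^{1/2}$ be $2\times2$, with $R=\Psi=\operatorname{diag}\{1,\epsilon\}$. There exist $s,\epsilon>0$ such that the rank-2 mean $s[e_2,e_1]$ gives a strictly smaller value of $\Pr(\lambda_{\max}(X^\dagger X)\le1/2)$ than every rank-1 mean whose two columns have norm $s$.

*Proof.* First let $\epsilon=0$, so that only $X_{11}$ is random. Put $x=1/2$ and let both columns of $\Upsilon$ have small norm $s$. Then $\lambda_{\min}(X^\dagger X)\le s^2<x$, so the event is
$$x^2-x\operatorname{tr}(X^\dagger X)+|\det X|^2\ge0.$$
This confines $X_{11}$ to a disc with centre $O(s^3)$ and squared radius $x-|\Upsilon_{12}|^2-|\Upsilon_{21}|^2+O(s^4)$. Uniformly in $\Upsilon$, its probability is
$$1-e^{-x}-e^{-x}\big(x|\Upsilon_{11}|^2+|\Upsilon_{12}|^2+|\Upsilon_{21}|^2\big)+O(s^4).$$
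The bracket equals $2s^2$ for the stated rank-2 mean. A rank-1 mean has $|\Upsilon_{11}|^2=|\Upsilon_{12}|^2=\theta s^2$ and $|\Upsilon_{21}|^2=(1-\theta)s^2$ for some $\theta\in[0,1]$, so its bracket is at most $3s^2/2$.

Now fix a sufficiently small $s$. The probability is jointly continuous in $(\Upsilon,\epsilon)$, and the rank-1 means in question form a compact set. The strict inequality therefore persists for small $\epsilon>0$. ∎

## IV. Conclusion

For Rician channels with correlation at one end and prescribed LoS power on each of its eigenvectors, a rank-1 mean minimizes the MIMO-MRC outage probability at every threshold. Orthogonal columns maximize it whenever they fit in the available dimension. Exact rank-1 formulas thus serve as sharp lower bounds for means of any rank. We have not identified the worst mean when more than $n$ eigenvectors carry LoS power.

## Appendix A: Proof of Proposition 1

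Put $N=n+m$ and $J(Y)={}_0\tilde F_1(N;Y)$. We use Prékopa's theorem [16]: integrating a log-concave function over some of its variables gives a log-concave function of the others.

In terms of Schur polynomials $s_\kappa$ and hook products $h_\kappa$ [11], [18],
$$J(Y)=\sum_\kappa\frac{s_\kappa(Y)}{h_\kappa[N]_\kappa},\qquad[N]_\kappa=\prod_{(i,j)\in\kappa}(N+j-i),\tag{6}$$
where $\kappa$ runs over partitions with at most $m$ parts. For $|\kappa|=d$ we have $[N]_\kappa\ge\prod_i\kappa_i!\ge d!/m^d$. Also $|s_\kappa(Y)|\le\|Y\|^ds_\kappa(I_m)$ and $\sum_{|\kappa|=d}s_\kappa(I_m)/h_\kappa=m^d/d!$. So $J$ is entire, and
$$|J(Y)|\le\exp\big(2m\|Y\|^{1/2}\big).\tag{7}$$

*1) The integral formula.* Take Laplace transforms in $A$ at $S\succ0$, and put $S'=S(I+S)^{-1}$. We have
$$\mathbb E\operatorname{etr}(-SZ^\dagger Z)=\det(I+S)^{-n}\operatorname{etr}(-BS'),\qquad\int_{V\succ0}\operatorname{etr}(-SV)\,dV=\tilde\Gamma_m(m)\det(S)^{-m}.$$
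The transform of $P(\cdot,B)$ is the product of these two expressions.

The integrand in (3), with its prefactor, is the density at $A$ of a Wishart matrix with $N$ degrees of freedom, identity covariance and non-centrality $Y$ [11]. By Tonelli's theorem, the right side of (3) has transform
$$\int_{Y\succ B}\det(I+S)^{-N}\operatorname{etr}(-YS')\,dY=\tilde\Gamma_m(m)\det(I+S)^{-N}\det(S')^{-m}\operatorname{etr}(-BS').$$
The two transforms agree. Both sides of (3) are continuous in $A\succ0$, the right side by (7), so they are equal.

*2) Log-concavity.* We obtain $J$ as a limit of averaged characteristic polynomials, a device known from the study of the hard edge [17]. Let $V$ be an $L\times L$ positive definite matrix with density proportional to $\det^N(V)\operatorname{etr}(-V)$. For $Y\succeq0$, set
$$J_L(Y)=\mathbb E\det(I+L^{-1}Y\otimes V^{-1})=c_L\int_{V\succ0}\det(I_m\otimes V+L^{-1}Y\otimes I_L)\,{\det}^{n}(V)\operatorname{etr}(-V)\,dV,$$
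where $c_L$ is the normalizing constant. The integrand is jointly log-concave in $(Y,V)$, so $J_L$ is log-concave.

The dual Cauchy identity [18] gives $J_L(Y)=\sum_\kappa L^{-|\kappa|}s_\kappa(Y)\,\mathbb Es_{\kappa'}(V^{-1})$, where $\kappa'$ is the conjugate partition and $\kappa_1\le L$. Write $s_{\kappa'}(V^{-1})=\det^{-m}(V)s_\rho(V)$ with $\rho_i=m-\kappa'_{L+1-i}$. We apply the standard integral [19]
$$\int_{V\succ0}\operatorname{etr}(-V)\,{\det}^{\beta-L}(V)\,s_\rho(V)\,dV=\pi^{L(L-1)/2}s_\rho(I_L)\prod_{i=1}^L\Gamma(\beta+\rho_i-i+1),\qquad\beta>L-1,$$
with $\beta=L+n$. This gives $\mathbb Es_{\kappa'}(V^{-1})=s_{\kappa'}(I_L)/[N]_\kappa$. By the hook-content formula,
$$J_L(Y)=\sum_{\kappa_1\le L}\frac{s_\kappa(Y)}{h_\kappa[N]_\kappa}\prod_{(i,j)\in\kappa}\Big(1+\frac{i-j}L\Big).$$
Each product lies in $[0,m^{|\kappa|}]$ and tends to 1, so $J_L\to J$ by dominated convergence. Hence $J$ is log-concave on $Y\succeq0$.

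Up to a factor independent of $B$, the right side of (3) is $\int u_B(V)\,dV$, where $V$ is now $m\times m$ and
$$u_B(V)=\mathbf 1_{\{V\succ0\}}\operatorname{etr}(-B-V)\,J\big(A^{1/2}(B+V)A^{1/2}\big).$$
This function is jointly log-concave in $(B,V)$, so its integral is log-concave in $B$.

*3) Strictness.* We use the equality case of the Prékopa–Leindler inequality, due to Dubuc [20]. Suppose that integrable functions $u_0,u_1,u\ge0$ satisfy $u(\frac{v+w}2)^2\ge u_0(v)u_1(w)$ for all $v,w$, and that $(\int u)^2=\int u_0\int u_1>0$. Then $u_1$ is almost everywhere a constant multiple of a translate of $u_0$.

Suppose equality holds in the midpoint inequality for $B_0$ and $B_1$. Both $u_{B_0}$ and $u_{B_1}$ are positive exactly on the cone $V\succ0$, so the translation is zero. With $\Delta=A^{1/2}(B_1-B_0)A^{1/2}$, we obtain $J(Y+\Delta)=cJ(Y)$ for some $c>0$. This holds on an open set of Hermitian matrices, and hence everywhere by analyticity.

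The entire function $h(\tau)=J(\tau\Delta)$ thus satisfies $h(\tau+1)=ch(\tau)$ and $h(0)=1$. By (7), its order is at most $1/2$. One zero would produce an arithmetic progression of zeros, which Jensen's formula excludes. By Hadamard's theorem, $h$ is constant. On the other hand, (6) gives
$$h(\tau)=1+\frac{\operatorname{tr}\Delta}N\tau+\frac{N(\operatorname{tr}\Delta)^2-\operatorname{tr}(\Delta^2)}{2N(N^2-1)}\tau^2+\cdots.$$
Therefore $\operatorname{tr}(\Delta^2)=0$, so $B_0=B_1$. ∎

## Appendix B: Proof of Theorem 1

We derive two differential identities for $Q_A$ and a monotonicity property of $\alpha_k$. Together they exclude a negative minimum of $Q_A[f]-\alpha_k\|f\|^2$. We write $A=\operatorname{diag}\{a_1,\dots,a_m\}$ when $A$ is diagonal, and often omit the subscript $A$.

*1) Operators on polynomials.* The derivative $\partial_{ri}=\partial/\partial z_{ri}$ is adjoint to multiplication by $z_{ri}$. Put $E_{ij}=\sum_rz_{ri}\partial_{rj}$. This operator maps $\mathcal P_k$ to $\mathcal P_{k+e_i-e_j}$, and its adjoint is $E_{ji}$. On $\mathcal P_k$ we have $E_{ii}=k_i$, so $\sum_r\|\partial_{ri}f\|^2=k_i\|f\|^2$.

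For $f\in\mathcal P_k$ and $j\ne i$, the Cauchy–Schwarz inequality gives
$$\|E_{ji}f\|^2=k_i\|f\|^2+\sum_{r,s}\langle\partial_{ri}\partial_{sj}f,\partial_{si}\partial_{rj}f\rangle\le k_i(k_j+1)\|f\|^2.\tag{8}$$
The monomials $f_k$ attain equality, since
$$E_{ji}f_k=\sqrt{k_i(k_j+1)}\,f_{k-e_i+e_j}.\tag{9}$$
Also $\partial_{1i}f_k=\sqrt{k_i}f_{k-e_i}$. Terms with a negative index have coefficient zero and are omitted. If $k_i=0$, then
$$E_{ji}f=0,\qquad E_{ji}E_{ij}f=k_jf,\qquad\|E_{ij}f\|^2=k_j\|f\|^2.\tag{10}$$

*2) Differential identities.* The substitution $Z=Z'A^{1/2}$ shows that $Q_A(f,g)$ is smooth in the Hermitian matrix $A\succ0$. Let $\nabla_{ij}$ be the Wirtinger derivative with respect to $A_{ij}$, so that the derivative in a Hermitian direction $\Delta$ is $\sum\Delta_{ij}\nabla_{ij}$. Put $\nabla_i=\nabla_{ii}$.

**Lemma 1.** Fix $i$. Let $A\succ0$ be diagonal with $a_j\ne a_i$ for all $j\ne i$, and let $f\in\mathcal P_k$. Then
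$$\sum_rQ[\partial_{ri}f]-k_iQ[f]=k_i\nabla_iQ[f]+\sum_{j\ne i}\frac{Q(f,E_{ij}E_{ji}f)-Q[E_{ji}f]}{a_i-a_j}.\tag{11}$$
If $k_i=0$, then
$$a_i\nabla_i^2Q[f]+(a_i+m-n)\nabla_iQ[f]+\sum_{j\ne i}a_j\left\{\frac{(\nabla_i-\nabla_j)Q[f]}{a_i-a_j}+\frac{Q[E_{ij}f]-k_jQ[f]}{(a_i-a_j)^2}\right\}=0.\tag{12}$$

For $f=1$, equation (12) is a form of the complex analogue of Muirhead's system for ${}_1F_1$ [15].

*Proof.* We begin with a general $A\succ0$. For unitary $U$,
$$Q_{UAU^\dagger}(f,g)=Q_A\big(f(\,\cdot\,U^\dagger),g(\,\cdot\,U^\dagger)\big).$$
Differentiating along $U=e^{\tau\Xi}$, with $\Xi$ skew-Hermitian, gives
$$\sum_{p,q}(\Xi A-A\Xi)_{pq}\nabla_{pq}Q(f,g)=\sum_{p,q}\Xi_{pq}\big(Q(E_{qp}f,g)-Q(f,E_{pq}g)\big).$$
Both sides are complex-linear in $\Xi$, so we may take $\Xi=e_ie_j^\dagger$:
$$\sum_l(A_{jl}\nabla_{il}-A_{li}\nabla_{lj})Q(f,g)=Q(E_{ji}f,g)-Q(f,E_{ij}g).\tag{13}$$
At diagonal $A$, this reads
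$$(a_i-a_j)\nabla_{ij}Q(f,g)=Q(f,E_{ij}g)-Q(E_{ji}f,g).\tag{14}$$

Let $\chi$ be the indicator of $A-Z^\dagger Z\succ0$, viewed as a distribution in $(Z,A)$. Its support in $Z$ is bounded, locally uniformly in $A$, so we may integrate by parts in $Z$. The chain rule gives
$$\bar\partial_{ri}\chi=-\sum_jz_{rj}\nabla_{ij}\chi,\qquad\partial_{ri}\chi=-\sum_j\bar z_{rj}\nabla_{ji}\chi.\tag{15}$$
Integrate the first relation against $\bar f\,\partial_{ri}f\,d\nu$ and sum over $r$. The result is
$$\sum_rQ[\partial_{ri}f]-k_iQ[f]=\sum_j\nabla_{ij}Q(f,E_{ji}f).$$
Applying (14) to the terms with $j\ne i$ proves (11).

For (12), note that the positive definite cone is invariant under congruence by $I+\zeta e_ie_j^\dagger$, for small complex $\zeta$. The derivative in $\zeta$ at zero gives
$$\sum_l(A-Z^\dagger Z)_{jl}\nabla_{il}\chi=0.$$
Apply $\nabla_{ji}$ and sum over $j$ to get
$$m\nabla_i\chi+\sum_{j,l}(A-Z^\dagger Z)_{jl}\nabla_{ji}\nabla_{il}\chi=0.$$
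Combining this with (15), we find
$$\sum_r\partial_{ri}\bar\partial_{ri}\chi=-n\nabla_i\chi+\sum_{j,l}(Z^\dagger Z)_{jl}\nabla_{ji}\nabla_{il}\chi=(m-n)\nabla_i\chi+\sum_{j,l}A_{jl}\nabla_{ji}\nabla_{il}\chi.$$
Let $k_i=0$, and integrate against $|f|^2d\nu$. Since $f$ does not involve $z_i$, the left side becomes $\int\chi\,(\|z_i\|^2-n)|f|^2d\nu$. At diagonal $A$, rescaling $z_i$ by $\sqrt{a_i}$ shows that this equals $-a_i\nabla_iQ[f]$. Thus
$$\sum_ja_j\nabla_{ji}\nabla_{ij}Q[f]+(a_i+m-n)\nabla_iQ[f]=0.\tag{16}$$
For $j\ne i$, apply $\nabla_{ji}$ to (13) with $g=f$, and then take $A$ diagonal. Because $E_{ji}f=0$,
$$(a_i-a_j)\nabla_{ji}\nabla_{ij}Q[f]=(\nabla_i-\nabla_j)Q[f]+\nabla_{ji}Q(f,E_{ij}f).$$
By (14) and (10), the last term equals $(Q[E_{ij}f]-k_jQ[f])/(a_i-a_j)$. Substitution in (16) proves (12). ∎

*3) Monotonicity of $\alpha_k$.*

**Lemma 2.** If $a_i=\max_la_l$, $k_i\ge1$ and $j\ne i$, then $\alpha_k\ge\alpha_{k-e_i+e_j}$.

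*Proof.* By continuity, we may assume that the $a_l$ are distinct. For Hermitian $S$, let $\Phi(S)=\Pr(G_0^\dagger G_0\prec S)$, where $G_0$ is $(n-1)\times m$ standard Gaussian. For $n=1$, this is the indicator of $S\succ0$. The set $\{(G_0,S):G_0^\dagger G_0\prec S\}$ is convex, so $\Phi$ is log-concave by Prékopa's theorem. It is also unitarily invariant. Hence it is a Schur-concave function of the eigenvalues of $S$.

Under the probability measure $|f_k|^2d\nu$, the variables $y_l=|z_{1l}|^2$ are independent gamma variables of shapes $k_l+1$. The other rows are standard Gaussian and independent of the first row $v$. Therefore $\alpha_k=\mathbb E\,\Phi(A-v^\dagger v)$.

The eigenvalues of $A-v^\dagger v$ are the zeros of
$$1+\sum_l\frac{y_l}{\xi-a_l}.\tag{17}$$
There is one zero below the smallest pole and one between each pair of consecutive poles. The function (17) decreases on each of these intervals.

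We couple the vectors $y$ for $k-e_i+e_j$ and for $k$ as $y^0+\tau e_j$ and $y^0+\tau e_i$. Here $y^0$ corresponds to $k-e_i$, and $\tau$ is an independent exponential variable. Passing from the first vector to the second adds
$$\frac{\tau(a_i-a_j)}{(\xi-a_i)(\xi-a_j)}$$
to (17). This is positive for $\xi<a_j$ and negative for $a_j<\xi<a_i$. So the eigenvalues below $a_j$ increase and those above $a_j$ decrease, each staying in its interval. Their sum is unchanged. The new spectrum is thus majorized by the old one, and $\Phi$ does not decrease. ∎

*4) The minimum principle.* On $\mathcal P_k$, define the Hermitian form
$$D_a(f,g)=Q_A(f,g)-\alpha_k\langle f,g\rangle,\qquad a=(a_1,\dots,a_m),$$
and write $D_a[f]=D_a(f,f)$. We prove $D_a\ge0$ by induction on $m$ and, for fixed $m$, on $d=|k|$. For $d=0$ the form vanishes. For $d\ge1$, let
$$\eta(a)=\min\{D_a[f]:\ |k|=d,\ f\in\mathcal P_k,\ \|f\|=1\}.$$

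The region of integration can be written as $\sum_lz_lz_l^\dagger/a_l\prec I_n$. By dominated convergence, $D_a$ and $\eta$ extend continuously to the compact cube $[0,\infty]^m$. If some $a_l=0$, then $D_a=0$, because the region forces $\|z_l\|^2<a_l$. If some $a_l=\infty$, the column $z_l$ is unconstrained. Expanding $f$ in orthonormal monomials of $z_l$ then writes $D_a[f]$ as a sum of values of the form for $m-1$ columns. These are nonnegative by induction, and zero if $m=1$. Hence $\eta\ge0$ on the boundary of the cube.

Suppose that $\min\eta<0$. Put
$$w(s)=s^ne^{-s},\qquad\varphi(s)=\int_s^\infty w(t)\,dt,$$
and choose $\epsilon>0$ with $\min\eta+\epsilon\varphi(0)+\epsilon\max w<0$. Let $a$ minimize $\eta(a)+\epsilon\varphi(\max_la_l)$ over the cube, and write $\eta_0=\eta(a)$. Then
$$\eta_0<-\epsilon\max w,\tag{18}$$
so $a$ is an interior point.

Choose $k$ with $|k|=d$ and a unit vector $f\in\mathcal P_k$ with $D_a[f]=\eta_0$. Since $f$ is an eigenvector for the least eigenvalue,
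$$D_a(f,g)=\eta_0\langle f,g\rangle\quad(g\in\mathcal P_k),\qquad D_a[g]\ge\eta_0\|g\|^2\quad(g\in\mathcal P_{k'},\ |k'|=d).\tag{19}$$

Let $i$ be any index with $a_i=\max_la_l$. Since $\varphi$ decreases,
$$D_{a'}[f]+\epsilon\varphi(a'_i)\ge\eta(a')+\epsilon\varphi(\max_la'_l)$$
for all $a'$, with equality at $a'=a$. The smooth function on the left is therefore minimized at $a$, which gives
$$\nabla_iD[f]=\epsilon w(a_i)>0,\qquad\nabla_jD[f]=0\ \ (j\ne i),\qquad\nabla_i^2D[f]\ge\epsilon w'(a_i).\tag{20}$$
These relations cannot hold for two different indices $i$. So $a_i>a_j$ for all $j\ne i$, and Lemmas 1 and 2 apply.

*Case 1: $k_i\ge1$.* Subtract (11) for $f_k$ from (11) for $f$. By (9),
$$\begin{aligned}\sum_rD[\partial_{ri}f]-k_i\eta_0={}&k_i\nabla_iD[f]+\sum_{j\ne i}\frac{D(f,E_{ij}E_{ji}f)-D[E_{ji}f]}{a_i-a_j}\\&-\sum_{j\ne i}\big(k_i(k_j+1)-\|E_{ji}f\|^2\big)\frac{\alpha_k-\alpha_{k-e_i+e_j}}{a_i-a_j}.\end{aligned}$$
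The sum on the left is nonnegative by induction on $d$. The first sum on the right is nonpositive, because (19) gives
$$D(f,E_{ij}E_{ji}f)=\eta_0\|E_{ji}f\|^2\le D[E_{ji}f].$$
Every term of the last sum is nonnegative, by (8) and Lemma 2. With (20) we conclude that $-\eta_0\le\epsilon w(a_i)$, which contradicts (18).

*Case 2: $k_i=0$.* Subtract (12) for $f_k$ from (12) for $f$. By (9) and (10), the result is (12) with $D$ in place of $Q$. By (19) and (10), $D[E_{ij}f]\ge k_j\eta_0=k_jD[f]$. By (20), $(\nabla_i-\nabla_j)D[f]>0$. The sum over $j$ is therefore nonnegative, and
$$0\ge\epsilon\big(a_iw'(a_i)+(a_i+m-n)w(a_i)\big)=\epsilon\,m\,w(a_i)>0,$$
a contradiction.

Hence $\eta\ge0$ on the whole cube, which completes the induction. ∎
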